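# Partitioned Ridge Regression: Model Averaging with the Best Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot model averaging splits the rows of a ridge regression problem among $g$ machines and averages the local solutions. Existing analyses take the split to be random or given. We ask how accurate the method can be when the split is chosen by inspecting the features.

We show that one scalar, the *distortion* of the partition, controls the optimization error, bias and variance of the averaged classical and Hessian sketches. It does so for all responses and regularization parameters at once. If the leverage scores are at most $\ell$, with $g\ell<1$, we prove that some partition has distortion at most $(1+o(1))g\ell$ as $g\to\infty$. There is no dependence on the dimension, and the leading constant is optimal. For the variance, we obtain the optimal leading constant for every $g\ge2$ as $\ell\to0$, using parts of equal size. Thus every design can be split about as efficiently as a Gaussian design with the same leverage, even when a random shuffle leaves local problems singular. When the number of machines and the local sample size exceed a power of $\log n$, a polynomial-time algorithm attains the optimal distortion up to a vanishing additive term.

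**Keywords:** Model Averaging, Ridge Regression, Leverage Scores, Interlacing Polynomials

## 1. Introduction

Averaging local solutions is the simplest way to fit a regression model to data stored on several machines. Given features $X\in\mathbb R^{n\times d}$ and responses $Y\in\mathbb R^{n\times m}$, matrix ridge regression minimizes

$$f(W)=\tfrac1n\|XW-Y\|_F^2+\gamma\|W\|_F^2 .$$

With $\lambda=n\gamma$, its solution is $W^\star=(X^\top X+\lambda I)^{-1}X^\top Y$. Let a partition $\pi=(P_1,\dots,P_g)$ of $[n]$ give machine $i$ the rows $(X_i,Y_i)$, and let $s=n/g$. The averaged **classical sketch** and **Hessian sketch** are

$$W^{\rm c}=\frac1g\sum_{i=1}^g(gX_i^\top X_i+\lambda I)^{-1}gX_i^\top Y_i,\qquad W^{\rm h}=\frac1g\sum_{i=1}^g(gX_i^\top X_i+\lambda I)^{-1}X^\top Y .$$

Wang, Gittens, and Mahoney (2018) analyzed such averages from an optimization perspective and a statistical perspective. Their distributed application shuffles the rows and treats each part as a uniform sample. For a design with row coherence $\mu$, their bias bound needs $s$ of order $\mu d\log d/\epsilon^2$. Their variance bound is within a constant factor of the variance of $W^\star$ once $s$ is of order $g\mu d\log d$.

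Some of this cost is due to the shuffle itself. Fix $g\ge2$ and an integer $k$, however large, and let $X$ consist of $k$ stacked copies of $I_d$. As $d\to\infty$, with probability tending to one, a shuffle leaves some machine with no sample of some coordinate. Yet if $g$ divides $k$, dealing the copies out evenly makes averaging exact.

This suggests a question: *how much accuracy must model averaging lose when the partition is chosen as well as possible for $X$?*

### 1.1 Main Results and Contributions

Let $\ell$ bound the leverage scores of $X$. One may take $\ell=\mu d/n$, so that $g\ell=\mu d/s$. We assign to each partition a distortion $\alpha\in[0,1]$, which compares the harmonic and arithmetic means of the local Gram matrices. Table 1 shows what it controls.

**Table 1.** Upper bounds for a partition of distortion $\alpha<1$, valid for all $Y$ and $\gamma$. Here $\beta=\|X\|_2^2/(\|X\|_2^2+\lambda)$.

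| | Classical sketch | Hessian sketch |
|---|---|---|
| $f(W)-f(W^\star)$ | $\frac{\alpha\beta}{1-\alpha\beta}f(W^\star)$ | $\big(\frac{\alpha\beta}{1-\alpha\beta}\big)^2\big(f(0)-f(W^\star)\big)$ |
| $\mathsf{bias}(W)/\mathsf{bias}(W^\star)$ | $\frac1{1-\alpha\beta}$ | $\frac{1+\alpha\Vert X\Vert_2^2/\lambda}{1-\alpha\beta}$ |
| $\mathsf{var}(W)/\mathsf{var}(W^\star)$ | $\frac1{1-\alpha}$ | $\frac1{(1-\alpha\beta)^2}$ |

Our main results determine how small the loss can be made.

- **Optimization perspective.** For $g\ell<1$, the worst-case distortion of the best partition is $(1+o(1))g\ell$ as $g\to\infty$ (Theorems 3 and 5). Hence one partition with $s\approx\mu d/\epsilon$ gives relative error about $\epsilon/(1-\epsilon)$ for every $Y$.
- **Statistical perspective.** For every $g\ge2$, some partition into equal parts inflates the variance by at most $1/\big(1-(1+o(1))(g-1)\ell\big)$ as $\ell\to0$. The coefficient $g-1$ is optimal (Theorems 4 and 5).
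- **Computation.** If $g$ and $s$ both grow faster than $\log^5n$, equal parts with distortion $g\ell+o(1)$ can be found in polynomial time (Theorem 7).

### 1.2 Prior Work

Zhang, Duchi, and Wainwright (2013) and Rosenblatt and Nadler (2016) analyze averaging for i.i.d. data. Dobriban and Sheng (2021) compute the efficiency of averaged least squares for a given partition. They find the limiting variance ratio $(n-d)/(n-gd)$ for Gaussian-type designs. Our results show that this ratio is asymptotically the worst case over all incoherent designs, once the partition is optimized. Yang et al. (2026) sketch the parts of a given partition. Dereziński and Mahoney (2019) and Liu and Schäfer (2026) improve averaging by changing the estimator. We keep the estimator and change the partition.

Volume sampling selects a single well-conditioned subset of rows (Avron and Boutsidis, 2013; Dereziński and Warmuth, 2018). We need $g$ disjoint subsets. Edmonds' (1965) base packing theorem provides $g$ nonsingular parts when $g\ell\le1$, but gives no control of their conditioning.

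The closest quantitative results come from the Kadison–Singer theorem of Marcus, Spielman, and Srivastava (2015). Repeated halving gives parts whose normalized Gram matrices are within $O(\sqrt{g\ell})$ of the identity, for $g$ a power of two (Bownik, 2024). Halving can now be done in polynomial time (Jadbabaie, Saberi, and Sra, 2026; Kathuria, 2026). These results imply distortion $O(g\ell)$ when $g\ell$ is below a small constant. We obtain the leading constant one, and reach the threshold $g\ell\to1$.

Better eigenvalue bounds alone would not give this constant. Even the Marchenko–Pastur interval $[(1-\sqrt\epsilon)^2,(1+\sqrt\epsilon)^2]$, with $\epsilon=g\ell$, certifies only distortion about $4\epsilon$ for small $\epsilon$. We therefore bound the harmonic mean directly.

We use the block construction, interlacing families and barrier functions of Marcus et al. Lemma 9 is an asymmetric refinement of the barrier argument of Anari and Oveis Gharan (2014); see also Ravichandran (2017). Brändén (2014) used related polynomials to find disjoint bases.

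### 1.3 Paper Organization

Section 2 fixes notation and Section 3 states the results. Section 4 presents the key lemmas. The appendices contain the proofs.

## 2. Preliminaries

We assume that $X$ has full column rank; otherwise, restrict to its row space. Put $A=X^\top X$, and let $u_1^\top,\dots,u_n^\top$ be the rows of $XA^{-1/2}$. Throughout, $\|u_a\|^2\le\ell$ for all $a$, and $g\ge2$. For $P\subseteq[n]$, write

$$H_P=\sum_{a\in P}u_au_a^\top,\qquad G_i=gH_{P_i}.$$

Thus $\frac1g\sum_iG_i=I$. The **distortion** of $\pi$ is

$$\alpha(\pi)=1-\Big\|\frac1g\sum_{i=1}^gG_i^{-1}\Big\|_2^{-1},$$

with $\alpha(\pi)=1$ if some $G_i$ is singular.

The statistical results use the fixed design model $Y=XW_0+\Xi$, where $\mathbb E\Xi=0$ and $\mathbb E\Xi\Xi^\top=\xi^2I_n$. The risk is the sum of

$$\mathsf{bias}^2(W)=\tfrac1n\|X(\mathbb EW-W_0)\|_F^2\quad\text{and}\quad\mathsf{var}(W)=\tfrac1n\mathbb E\|X(W-\mathbb EW)\|_F^2,$$

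with expectations over $\Xi$.

For $\ell<6^{-5}$, define

$$\bar\epsilon=\frac{(g-1)\ell}{1-6\ell^{1/5}}.$$

We have not optimized the numerical constant or the exponent. The letters $C$ and $c$ denote positive absolute constants.

## 3. Main Results

Sections 3.1 and 3.2 concern an arbitrary partition. Sections 3.3 and 3.4 concern its choice.

### 3.1 Partitioned Regression: Optimization Perspective

Theorem 1 shows that distortion measures the optimization error for the worst response.

**Theorem 1 (Objective Value).** *Let $\alpha=\alpha(\pi)<1$ and $\omega=\alpha\beta/(1-\alpha\beta)$. For all $Y$ and $\gamma\ge0$,*

$$f(W^{\rm c})-f(W^\star)\le\omega f(W^\star),\qquad f(W^{\rm h})-f(W^\star)\le\omega^2\big(f(0)-f(W^\star)\big).$$

*When $\gamma=0$, neither factor can be decreased.*

For one response fixed in advance and large $s$, random sketches can have smaller error. Theorem 1 also covers responses that depend on the partition.

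### 3.2 Partitioned Regression: Statistical Perspective

The same scalar controls bias and variance.

**Theorem 2 (Bias and Variance).** *Let $\alpha=\alpha(\pi)<1$. For all $W_0$ and $\gamma\ge0$,*

$$\mathsf{bias}(W^{\rm c})\le\frac{\mathsf{bias}(W^\star)}{1-\alpha\beta},\qquad\mathsf{var}(W^{\rm c})\le\frac{\mathsf{var}(W^\star)}{1-\alpha},\qquad\mathsf{var}(W^{\rm h})\le\frac{\mathsf{var}(W^\star)}{(1-\alpha\beta)^2}.$$

*If $\gamma>0$, then also $\mathsf{bias}(W^{\rm h})\le\frac{1+\alpha\|X\|_2^2/\lambda}{1-\alpha\beta}\,\mathsf{bias}(W^\star)$.*

### 3.3 The Best Partition

Theorem 3 bounds the smallest distortion, independently of $n$ and $d$.

**Theorem 3 (Distortion).** *If $\ell<6^{-5}$, some partition into $g$ parts satisfies*

$$\alpha(\pi)\le\big(1+(g-1)^{-1/3}\big)^3\,\bar\epsilon .$$

These parts have average size $s$ but need not be equal. For the variance, we can require equal parts and remove the prefactor.

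**Theorem 4 (Variance with Equal Parts).** *Let $n=gs$, $\ell<6^{-5}$ and $\bar\epsilon<1$. Draw a partition into parts of size $s$ with probability proportional to $\prod_i\det(X_i^\top X_i)$. This distribution is well defined. For all $i$ and all $\gamma\ge0$,*

$$\mathbb E_\pi G_i^{-1}\preceq\frac{I}{1-\bar\epsilon},\qquad\mathbb E_\pi\mathsf{var}(W^{\rm c})\le\frac{\mathsf{var}(W^\star)}{1-\bar\epsilon}.$$

At $\gamma=0$ the bias vanishes, so one partition attains this risk ratio for every $W_0$. Theorem 5 shows that both results have the correct leading constant.

**Theorem 5 (Lower Bound).** *Fix $g\ge2$, $\ell\in(0,1/g)$ and $\eta>0$. For all large $d$, there is a design with leverage scores at most $\ell$ such that, at $\gamma=0$, every partition with nonsingular parts satisfies*

$$\frac1{1-\alpha(\pi)}\ \ge\ \frac{\mathsf{var}(W^{\rm c})}{\mathsf{var}(W^\star)}\ \ge\ \frac{1-\ell}{1-g\ell}-\eta .$$

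Let $\alpha^\star(g,\ell)=\sup_X\min_\pi\alpha(\pi)$, where the supremum is over designs of all sizes with leverage scores at most $\ell$. For $g\ell<1$ and $\ell<6^{-5}$, we obtain

$$\frac{(g-1)\ell}{1-\ell}\ \le\ \alpha^\star(g,\ell)\ \le\ \big(1+(g-1)^{-1/3}\big)^3\frac{(g-1)\ell}{1-6\ell^{1/5}}.$$

The ratio of the two sides tends to one as $g\to\infty$, uniformly in $\ell<1/g$.

Replicating a few rows removes the dependence on coherence.

**Corollary 6 (Arbitrary Coherence).** *Fix $\epsilon\in(0,1)$, and allow the loss of a row to be shared among machines with weights summing to one. Every design has an assignment with at most $n/g+d/\epsilon$ rows per machine on average for which the upper bounds of Theorems 1 and 2 hold with $\alpha\le(1+o(1))\epsilon$ as $g\to\infty$.*

### 3.4 Finding a Partition

With sufficiently many machines, equal parts of nearly optimal distortion can be computed. We count real arithmetic operations.

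**Theorem 7 (Polynomial Time).** *Let $\eta\in(0,1)$, $n=gs$ and $\min\{g,s\}\ge C\eta^{-10}\log^5n$. A randomized polynomial-time algorithm returns, with probability at least $0.9$, a partition into parts of size $s$ with $\alpha(\pi)\le g\ell+\eta$.*

## 4. Sketch of Proof

Theorems 1 and 2 rest on Lemma 8. Theorem 3 combines Lemmas 9–11, and Theorem 4 combines Lemmas 8–10. Theorems 5 and 7 are proved separately by concentration arguments.

### 4.1 Harmonic Means

Lemma 8 transfers a bound at $\gamma=0$ to every $\gamma$.

**Lemma 8.** *Let $\hat A$ be a finitely supported random positive definite matrix. Suppose that $\mathbb E\hat A=A$ and $\mathbb E\hat A^{-1}\preceq(1-\alpha)^{-1}A^{-1}$, where $\alpha<1$. Put $Q=(\hat A+\lambda I)^{-1}$ and $\bar Q=\mathbb EQ$. Then $\bar Q=(\tilde A+\lambda I)^{-1}$ for some $\tilde A$ with $(1-\alpha)A\preceq\tilde A\preceq A$. Moreover,*

$$\mathbb E\operatorname{tr}(AQ\hat AQ)\le(1-\alpha)^{-1}\|A(A+\lambda I)^{-1}\|_F^2 .$$

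### 4.2 Disjoint Random Bases

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A random set $T\subseteq[n]$ is *strongly Rayleigh* if $\mathbb E\prod_{a\in T}z_a$ is stable. Lemma 9 compares $H_T$ with its mean, losing only a factor $(1-\delta)^{-2}$.

**Lemma 9 (Barrier Bound).** *Let $T$ be a strongly Rayleigh set of constant size, with marginals $\theta_a=\mathbb P(a\in T)$ and $\|\mathbb EH_T\|_2\le\vartheta$. Let $\delta\in(0,1)$ satisfy $\delta\theta_a\le(1-\delta)^2$ for all $a$. If*

$$\kappa:=x-\frac{\vartheta}{(1-\delta)^2}\ \ge\ \frac{\ell}{\delta^2},$$

*then*

$$\mathbb E\det(xI-H_T)>0,\qquad\mathbb E\operatorname{adj}(xI-H_T)\preceq\kappa^{-1}\,\mathbb E\det(xI-H_T)\,I .$$

We apply this lemma to unions of disjoint bases. Define

$$\nu_k(T)=\sum\prod_{j=1}^k\det H_{B_j},$$

where the sum is over ordered partitions of $T$ into $k$ sets $B_j$ of size $d$. Without the disjointness requirement, $k$ independent volume samples cover each row with probability at most $k\ell$. Lemma 10 shows that requiring disjointness barely increases this bound.

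**Lemma 10 (Disjoint Bases).** *Let $\zeta=\ell^{1/5}$ and suppose that $(g-1)\ell\le1-6\zeta$. For $0\le k\le g-1$, the measure $\nu_k$ is nonzero. After normalization it is strongly Rayleigh, with marginals at most $\theta:=(g-1)\ell/(1-\zeta)$.*

### 4.3 From Bases to Partitions

Lemma 11 connects this measure to the distortion.

**Lemma 11 (Interlacing).** *If $\nu_{g-1}\ne0$, then $\sum_T\nu_{g-1}(T)\det(xI-H_T)$ is real-rooted, and some partition has distortion at most its largest root.*

## 5. Conclusions

With a well-chosen partition, one-shot averaging over many machines loses at most a factor of about $s/(s-\mu d)$, in both objective value and variance. Some designs admit no better partition.

Two questions remain open here. For fixed $g$, we have determined the leading constant for the variance but not for the distortion. We also do not know whether Theorem 3 holds with equal parts in its full range. Finally, our algorithm costs more than solving a single regression problem centrally, so it is relevant when one layout of $X$ serves many responses.

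## Appendix A. Partitioned Regression: Proofs

Write $K=A+\lambda I$ and $D=AK^{-1}$, so that $\|D\|_2=\beta$.

### A.1 Proof of Lemma 8

For a random positive definite matrix $M$,

$$x^\top(\mathbb EM^{-1})^{-1}x=\min\{\mathbb E\,y^\top My:\ \mathbb Ey=x\},$$

and the minimum is attained at $y=M^{-1}(\mathbb EM^{-1})^{-1}x$. Take $M=\hat A+\lambda I$. The choice $y=x$ gives $\bar Q^{-1}\preceq K$. Minimizing the two summands separately gives

$$\bar Q^{-1}\succeq(\mathbb E\hat A^{-1})^{-1}+\lambda I\succeq(1-\alpha)A+\lambda I.$$

This proves the first claim.

Since $\mathbb EQ^2\succeq\bar Q^2$,

$$\mathbb EQ\hat AQ=\mathbb E(Q-\lambda Q^2)\preceq\bar Q-\lambda\bar Q^2=\bar Q\tilde A\bar Q.$$

Using $A\preceq\tilde A/(1-\alpha)$, the trace in the lemma is at most $\|\tilde A\bar Q\|_F^2/(1-\alpha)$. Finally, $0\preceq\tilde A\bar Q=I-\lambda\bar Q\preceq D$. ∎

In the next two proofs, $\hat A$ is uniform on the matrices $A_i=gX_i^\top X_i=A^{1/2}G_iA^{1/2}$, and $Q_i=(A_i+\lambda I)^{-1}$.

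### A.2 Proof of Theorem 1

Lemma 8 gives

$$0\preceq K^{1/2}(\bar Q-K^{-1})K^{1/2}\preceq\omega I.\tag{1}$$

Also, $n(f(W)-f(W^\star))=\|K^{1/2}(W-W^\star)\|_F^2$. The Hessian bound follows from $W^{\rm h}-W^\star=(\bar Q-K^{-1})X^\top Y$ and $\|K^{-1/2}X^\top Y\|_F^2=n(f(0)-f(W^\star))$.

For the classical sketch, put $\Delta_i=Y_i-X_iW^\star$ and $\Gamma_i=gX_i^\top\Delta_i-\lambda W^\star$. The normal equations give $\sum_i\Gamma_i=0$, so

$$e:=W^{\rm c}-W^\star=\frac1g\sum_i(Q_i-K^{-1})\Gamma_i.$$

The matrix $Q_i^{1/2}[\sqrt gX_i^\top,\ \sqrt\lambda I]$ has orthonormal rows. Hence

$$\frac1g\sum_i\|Q_i^{1/2}\Gamma_i\|_F^2\le\sum_i\|\Delta_i\|_F^2+\lambda\|W^\star\|_F^2=nf(W^\star).$$

Expanding the product shows that

$$\frac1g\sum_i(Q_i-K^{-1})Q_i^{-1}(Q_i-K^{-1})=\bar Q-K^{-1}.\tag{2}$$

Take the inner product of $e$ with $Ke$, and apply Cauchy–Schwarz, (2) and (1). This gives

$$\|K^{1/2}e\|_F^2\le\sqrt\omega\,\|K^{1/2}e\|_F\sqrt{nf(W^\star)},$$

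which is the classical bound.

For sharpness, let $\gamma=0$, and let $v$ be a unit top eigenvector of $\frac1g\sum_iG_i^{-1}$. Its eigenvalue is $1+\omega$. The response $Y=XA^{-1/2}v$ attains the Hessian bound.

For the classical bound, take $Y_i=X_i(Q_i-A^{-1})A^{1/2}v$. Then $X^\top Y=0$, so $W^\star=0$, and (2) gives $\|Y\|^2=\omega$. Also, $W^{\rm c}=(\bar Q-A^{-1})A^{1/2}v$, so $\|XW^{\rm c}\|^2=\omega^2$. ∎

### A.3 Proof of Theorem 2

We have

$$\sqrt n\,\mathsf{bias}(W^\star)=\|(I-D)A^{1/2}W_0\|_F,\qquad n\,\mathsf{var}(W^\star)=\xi^2\|D\|_F^2.$$

The parts are disjoint, so

$$n\,\mathsf{var}(W^{\rm c})=\frac{\xi^2}g\sum_i\operatorname{tr}(AQ_iA_iQ_i).\tag{3}$$

Lemma 8 now gives the classical variance bound.

Write $\tilde A=A^{1/2}(I-\Theta)A^{1/2}$, where $0\preceq\Theta\preceq\alpha I$. Put $M=(I-D\Theta)^{-1}$. Then $\|M\|_2\le(1-\alpha\beta)^{-1}$ and $A^{1/2}\bar QA^{1/2}=MD$. Consequently,

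$$\begin{aligned}
\sqrt n\,\mathsf{bias}(W^{\rm c})&=\lambda\|A^{1/2}\bar QW_0\|_F=\|M(I-D)A^{1/2}W_0\|_F,\\
n\,\mathsf{var}(W^{\rm h})&=\xi^2\|MD\|_F^2,\\
\sqrt n\,\mathsf{bias}(W^{\rm h})&=\|M\big(D\Theta-(I-D)\big)A^{1/2}W_0\|_F .
\end{aligned}$$

The first two identities give the corresponding bounds directly. For the third, use $\|D\Theta\|_2\le\alpha\beta$, $I-D\succeq(1-\beta)I$ and $\beta/(1-\beta)=\|X\|_2^2/\lambda$. ∎

## Appendix B. Stable Polynomials: Proofs

A point $b$ is *above the roots* of $p$ if $p>0$ on the orthant $\{z\ge b\}$. We use the following facts. The numbered statements are those of Marcus et al. (2015).

- **(F1)** If $M$ is symmetric and each $M_a\succeq0$, then $\det(M+\sum_az_aM_a)$ is stable or zero (Propositions 3.6 and 3.9).
- **(F2)** The class of stable or zero polynomials is closed under products, real specialization, and substitutions $z_a=b_a+c_a\tau$ with real $b_a$ and $c_a>0$. It is also closed under $1+\partial_z$, under $1-\partial_y\partial_z$, and under deletion of all monomials that are not squarefree (Borcea and Brändén, 2009).
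- **(F3)** Above the roots of a stable polynomial, $\partial_i\log p\ge0$, $\partial_i\partial_j\log p\le0$ and $\partial_i^2\partial_j\log p\ge0$ (equation (10) and Lemma 5.7).
- **(F4)** For independent finitely supported random vectors $v_a$ and any square matrix $M$ (Lemma 4.2, iterated),
$$\mathbb E\det\Big(M+\sum_av_av_a^\top\Big)=\prod_a(1+\partial_{t_a})\det\Big(M+\sum_at_a\,\mathbb Ev_av_a^\top\Big)\Big|_{t=0}.$$
- **(F5)** Suppose that finitely many univariate polynomials have the same degree and positive leading coefficients, and that all their convex combinations are real-rooted. Then one of them has largest root at most that of their sum (Lemmas 3.2 and 3.5).

### B.1 Proof of Lemma 9

Fix a unit vector $v$ and define

$$p_0(w,y,z)=\det\Big(xI+wvv^\top+\sum_ay_au_au_a^\top\Big)\,\mathbb E\prod_{a\in T}z_a,$$

$$p_a=(1-\partial_{y_a}\partial_{z_a})p_{a-1}\big|_{y_a=0,\,z_a=1}.$$

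These polynomials are affine in each variable, and are stable or zero. Step $a$ sets $y_a=-1$ in the terms containing $z_a$, and sets $y_a=0$ in the other terms. Therefore

$$p_n(w)=\mathbb E\det(xI+wvv^\top-H_T).$$

Put $\delta_a=\theta_a/(1-\delta)^2$. Let $b$ be the point $w=0$, $y_a=-\delta_a$, $z_a=1-\delta$. At $b$, the matrix inside the determinant is at least $\kappa I$, so $b$ is above the roots of $p_0$. Since $T$ has constant size, at $b$ we have

$$\partial_w\log p_0\le1/\kappa,\qquad\partial_{y_a}\log p_0\le\ell/\kappa\le\delta^2,\qquad\partial_{z_a}\log p_0=(1-\delta)\delta_a.\tag{4}$$

We show by induction that the remaining coordinates of $b$ are above the roots of $p_a$, and that none of the remaining logarithmic derivatives at $b$ increases.

If $\theta_a=0$, step $a$ only fixes two variables at values where the polynomial is unchanged from $b$, so the claim is immediate. Otherwise, put $\sigma=\delta\delta_a\in(0,1]$. Substitute

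$$y_a=-\delta_a(1-\tau),\qquad z_a=1-\delta(1-\tau)$$

in $p_{a-1}$. The resulting stable polynomial has the form

$$P(\tau)=P(0)(1+\Phi\tau+\Psi\tau^2),$$

where $P(0)$, $\Phi$ and $\Psi$ are functions of the remaining variables. Its coefficient of $\tau^2$ is $\sigma\,\partial_{y_a}\partial_{z_a}p_{a-1}$. Thus

$$p_a=P(0)\big[1+\Phi-(\sigma^{-1}-1)\Psi\big].\tag{5}$$

Consider any point above the remaining coordinates of $b$. By the induction hypothesis, (4) and (F3),

$$0\le\Phi\le\delta_a\delta^2+\delta(1-\delta)\delta_a=\sigma.$$

Let a prime denote differentiation in any remaining variable. Since $\partial_\tau^2\log P|_{\tau=0}=2\Psi-\Phi^2$, (F3) also gives

$$\Psi\le\Phi^2/2,\qquad\Phi'\le0,\qquad\Psi'\ge\Phi\Phi'.$$

The bracket in (5) is therefore at least $1$. Its derivative is at most

$$\Phi'\big(1-(\sigma^{-1}-1)\Phi\big)\le0.$$

This completes the induction.

We conclude that $p_n(0)>0$ and $\partial_wp_n(0)\le p_n(0)/\kappa$. Finally, $\partial_wp_n(0)=v^\top\mathbb E\operatorname{adj}(xI-H_T)v$. ∎

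### B.2 Proof of Lemma 10

Let $q(z)=\det(\sum_az_au_au_a^\top)$. By Cauchy–Binet, the generating polynomial of $\nu_k$ is the squarefree part of $q^k$. It is homogeneous, and is stable or zero.

The hypothesis gives $\zeta<1/6$ and $1-\theta\ge5\zeta$. We induct on $k$; the case $k=0$ is trivial.

Suppose that $\nu_{k-1}$ is nonzero with marginals $\theta_b\le\theta$. Fix $a$, and condition on $a\notin T$. The conditional law is strongly Rayleigh and has constant size. Denote its marginals by $\theta'_b$.

By (F3) at the all-ones point, membership indicators are negatively correlated. Hence $\theta'_b\ge\theta_b$ for $b\ne a$. Since the size is constant, $\sum_{b\ne a}(\theta'_b-\theta_b)=\theta_a$. It follows that

$$\Big\|\sum_b\theta'_bu_bu_b^\top\Big\|_2\le\theta+\theta_a\ell\le\theta(1+\ell).$$

Apply Lemma 9 with $x=1$, $\delta=\zeta^2$ and $\vartheta=\theta(1+\ell)$. Since $(1+\ell)/(1-\zeta^2)^2\le1+4\zeta^2$, we have

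$$\kappa\ge1-\theta-4\zeta^2\ge\zeta=\ell/\delta^2,\qquad\kappa-\ell\ge1-\theta-5\zeta^2\ge(1-\theta)(1-\zeta).$$

By Cauchy–Binet, the disjoint tuples $(B_1,\dots,B_k)$ with $a\notin B_1\cup\dots\cup B_{k-1}$ have total weight

$$F=\sum_{T\not\ni a}\nu_{k-1}(T)\det(I-H_T).$$

Lemma 9 gives $F>0$, so $\nu_k\ne0$. Among these tuples, those with $a\in B_k$ have weight

$$F\phi:=\sum_{T\not\ni a}\nu_{k-1}(T)\,u_a^\top\operatorname{adj}(I-H_T)u_a\le F\ell/\kappa.$$

Thus the tuples avoiding $a$ have weight $F(1-\phi)$. By symmetry among the $k$ bases, the tuples containing $a$ have weight $kF\phi$. The odds of containing $a$ are therefore

$$\frac{k\phi}{1-\phi}\le\frac{k\ell}{\kappa-\ell}\le\frac{\theta}{1-\theta}.\qquad∎$$

### B.3 Proof of Lemma 11

Let $\mathcal G=\operatorname{diag}(G_1,\dots,G_g)$ and $J=g^{-1/2}\mathbf 1_g\otimes I_d$. Define

$$\chi_\pi(x)=\det\big(\mathcal G+(x-1)JJ^\top\big).$$

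Rotate $\mathbb R^g$ so that $g^{-1/2}\mathbf 1_g$ becomes the first coordinate vector. Since $J^\top\mathcal GJ=I$, in these coordinates

$$\mathcal G=\begin{pmatrix}I&F\\F^\top&N\end{pmatrix}\succeq0.$$

If $N$ is singular, its kernel is annihilated by $F$, and $\chi_\pi\equiv0$. Otherwise,

$$\chi_\pi(x)=\det N\cdot\det(xI-FN^{-1}F^\top).$$

In this case the largest root is $\alpha(\pi)$. Indeed, it equals $1$ when $\mathcal G$ is singular, and otherwise

$$\frac1g\sum_iG_i^{-1}=J^\top\mathcal G^{-1}J=(I-FN^{-1}F^\top)^{-1}.$$

So each $\chi_\pi$ is zero or has degree $d$ and positive leading coefficient.

Now assign each row $a$ independently to a machine $\pi(a)$, with arbitrary probabilities. Then $\mathcal G=\sum_av_av_a^\top$, where $v_a=\sqrt g\,e_{\pi(a)}\otimes u_a$. By (F1), (F2) and (F4), $\mathbb E\chi_\pi$ is real-rooted or zero.

For uniform assignments, $\mathbb Ev_av_a^\top=I_g\otimes u_au_a^\top$, which is invariant under the rotation. Thus

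$$\mathbb E\chi_\pi(x)=\prod_a(1+\partial_{t_a})\Big[\det\Big((x-1)I+\sum_at_au_au_a^\top\Big)q(t)^{g-1}\Big]\Big|_{t=0}.$$

The operator sums the coefficients of all squarefree monomials. The factor $q^{g-1}$ contributes $\prod_{a\in T}t_a$ with coefficient $\nu_{g-1}(T)$. The first factor is affine in each $t_a$. Summing its coefficients over monomials avoiding $T$ amounts to evaluating it at the indicator of $[n]\setminus T$. Therefore

$$\mathbb E\chi_\pi(x)=\sum_T\nu_{g-1}(T)\det(xI-H_T)\not\equiv0.$$

Fix the assignments one row at a time. At each step, discard the conditional expectations that vanish identically and apply (F5) to the others. We reach a nonzero $\chi_\pi$ without increasing the largest root. ∎

## Appendix C. The Best Partition: Proofs

### C.1 Proof of Theorem 3

Put $r=(g-1)^{-1/3}$ and $\bar\alpha=(1+r)^3\bar\epsilon$. There is nothing to prove if $\bar\alpha\ge1$. Otherwise Lemma 10 applies, and the normalized measure $\nu_{g-1}$ has marginals at most $\bar\epsilon$.

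Take $\vartheta=\bar\epsilon$ and $\delta=r/(1+r)$ in Lemma 9. Since $\ell\le r^3\bar\epsilon$,

$$\frac{\vartheta}{(1-\delta)^2}+\frac{\ell}{\delta^2}\le(1+r)^2\bar\epsilon+r(1+r)^2\bar\epsilon=\bar\alpha<1.$$

This also verifies that $\delta\theta_a\le(1-\delta)^2$. The polynomial in Lemma 11 is therefore positive for all $x\ge\bar\alpha$, and that lemma gives the required partition. ∎

### C.2 Proof of Theorem 4

Apply Lemma 9 to the normalized measure $\nu_{g-1}$, with $x=1$, $\vartheta=\theta$ and $\delta=\zeta^2$. As in Appendix B.2, $\kappa\ge\ell/\delta^2$. Also $\kappa\ge1-\bar\epsilon$, because $(1-\zeta)(1-\zeta^2)^2\ge1-6\zeta$. Hence

$$Z:=\sum_T\nu_{g-1}(T)\det(I-H_T)>0,\qquad Z':=\sum_T\nu_{g-1}(T)\operatorname{adj}(I-H_T)\preceq\frac{Z}{1-\bar\epsilon}I.$$

In particular, there are $g$ disjoint bases, so $s\ge d$.

Cauchy–Binet gives

$$\det H_P=\sum_{B\subseteq P,\ |B|=d}\det H_B,\qquad\operatorname{adj}H_P=\sum_{B\subseteq P,\ |B|=d-1}\operatorname{adj}H_B.$$

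Disjoint sets $B_1,\dots,B_g$ of size $d$ extend to $N=(n-gd)!/((s-d)!)^g$ partitions into equal parts. If instead $|B_1|=d-1$, the number of extensions is

$$N\,\frac{n-gd+1}{s-d+1}\le gN.$$

Summing over partitions into equal parts, we obtain

$$\sum_\pi\prod_i\det H_{P_i}=NZ>0,\qquad\sum_\pi\operatorname{adj}(H_{P_1})\prod_{i\ge2}\det H_{P_i}\preceq gNZ'.$$

Partitions with singular $H_{P_1}$ contribute positive semidefinite terms to the second sum. Thus $\mathbb E_\pi G_1^{-1}\preceq Z'/Z$, and the same holds for every part by symmetry.

For the variance bound, use (3) and Lemma 8 with $\hat A=A_i$, drawing both $\pi$ and a uniform index $i$. ∎

### C.3 Proof of Theorem 5

At $\gamma=0$, equation (3) shows that the variance ratio is $\frac1{gd}\sum_i\operatorname{tr}G_i^{-1}$. This is at most $1/(1-\alpha(\pi))$.

Fix $0<\varrho<\ell'<\ell$, and put $n=\lceil d/\ell'\rceil$. Let $X$ consist of the first $d$ columns of a Haar matrix in $SO(n)$. Its leverage scores have the distribution $\mathrm{Beta}(d/2,(n-d)/2)$. By chi-square tail bounds, they are all at most $\ell$ with probability tending to one.

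Fix a set $P$ of size $k\ge d+\varrho n$. The spectrum of $H_P^{-1}$ has the same law as that of $I+M_1^{-1}M_2$. Here $M_1$ and $M_2$ are independent standard Wishart matrices with $k$ and $n-k$ degrees of freedom. The inverse Wishart moments are (von Rosen, 1988)

$$\mathbb EM_1^{-1}=\frac I{k-d-1},\qquad\mathbb E\operatorname{tr}M_1^{-2}=\frac{d(k-1)}{(k-d)(k-d-1)(k-d-3)}.$$

Together with $\mathbb E\|M_2\|_2^2\le Cn^2$, they give, for large $d$,

$$\mathbb E\operatorname{tr}H_P^{-1}\ge d\,\frac{n-d}{k-d},\qquad\mathbb E\operatorname{tr}H_P^{-2}\le C_\varrho d.$$

Put $\tau=\varrho/C_\varrho$ and $F_P=\operatorname{tr}(H_P+\tau I)^{-1}$. Then

$$0\le\operatorname{tr}H_P^{-1}-F_P\le\tau\operatorname{tr}H_P^{-2}.$$

The function $F_P$ is $2\sqrt d\,\tau^{-3/2}$-Lipschitz in the Frobenius norm. On $SO(n)$, an $L$-Lipschitz function falls $t$ below its mean with probability at most $e^{-cnt^2/L^2}$ (Meckes, 2019, Theorem 5.17). For $t=\varrho d$, this probability is at most $e^{-c\varrho^2\tau^3nd}$, which is $o(2^{-n})$. Therefore some $X$ satisfies the leverage bound and

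$$\operatorname{tr}H_P^{-1}\ge d\Big(\frac{n-d}{|P|-d}-2\varrho\Big)\qquad\text{whenever }|P|\ge d+\varrho n.$$

In a partition with nonsingular parts, $d\le|P_i|\le n-d$. Enlarge each part by $j=\lceil\varrho n\rceil\le d$ rows. This can only decrease its inverse trace. By the harmonic–arithmetic mean inequality,

$$\frac1{gd}\sum_i\operatorname{tr}G_i^{-1}\ge\frac1{g^2}\sum_i\frac{n-d}{|P_i|+j-d}-2\varrho\ge\frac{n-d}{n-gd+gj}-2\varrho.$$

As $d\to\infty$, the right side tends to $\frac{1-\ell'}{1-g\ell'+g\varrho}-2\varrho$. Choosing $\ell'$ close to $\ell$ and $\varrho$ small proves the theorem. ∎

### C.4 Proof of Corollary 6

Set $\ell=\epsilon/g$ and keep $\lambda$ fixed. Replace row $a$ of $(X,Y)$ by $k_a=\max\{1,\lceil\|u_a\|^2/\ell\rceil\}$ copies, each scaled by $k_a^{-1/2}$. This adds at most $d/\ell$ rows, preserves the objective, and makes all leverage scores at most $\ell$. Apply Theorem 3 to the enlarged design.

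The new noise covariance is $\xi^2$ times an orthogonal projection. Thus (3) remains an upper bound, and all other expressions in Appendix A are unchanged. ∎

## Appendix D. Finding a Partition: Proof of Theorem 7

We prove the bound $g\ell+13\eta$, which suffices after rescaling $\eta$. Put $L=\log n$ and $\epsilon=\max\{g\ell,\eta\}$. We may assume $\epsilon<1-12\eta$. Note that $d\le\epsilon s$ and $\|u_a\|^2\le\epsilon/g$.

We use the following concentration bounds, in dimension at most $n+1$. "With high probability" means with failure probability at most $n^{-5}$. We take a union bound over $O(g)$ such events.

- A sum of at most $g$ symmetric martingale differences of norm at most $b$ has norm at most $Cb\sqrt{gL}$ with high probability (Tropp, 2012).
- Consider a sum of positive semidefinite matrices of norm at most $b$, whose mean has norm $O(b)$. It has norm at most $CbL$ with high probability. This holds for independent summands (Tropp, 2012), and for summands selected by a strongly Rayleigh set of constant size (Kyng and Song, 2018, Theorem 1.1).
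- If independent positive semidefinite summands have norm at most $b$ and total mean at least $hI$, their sum is at least $hI/2$ except with probability $de^{-h/(8b)}$ (Tropp, 2012).
- A function that is $1$-Lipschitz in Hamming distance, evaluated on a strongly Rayleigh set of constant size at most $s$, exceeds its mean by at most $C\sqrt{sL}$ with high probability (Pemantle and Peres, 2014).

### D.1 Sequential Volume Sampling

Put $k=\lfloor(1-\epsilon-8\eta)s\rfloor$ and $h_i=1-(1-\eta)i/g$. For $R\subseteq[n]$, let $M_R=\operatorname{diag}(H_R,|R|/n)$. Start with the pool $R_0=[n]$. Call $R_i$ *good* if $\|M_{R_i}/h_i-I\|_2\le\eta$. The algorithm aborts if a pool is not good, and all later martingale differences are then defined to be zero.

At step $i$, draw $V_i\subseteq R_{i-1}$ of size $d+k$ with probability proportional to $\det H_{V_i}$, and give it to machine $i$. By Cauchy–Binet, this amounts to drawing a volume sample of size $d$ and adding $k$ uniformly chosen further rows. It takes polynomial time. The law is strongly Rayleigh by (F2), since its generating polynomial is the squarefree part of a determinant times an elementary symmetric polynomial.

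For a good pool, $|R_{i-1}|-d\ge(1-2\eta)h_{i-1}n$. The inclusion probability of row $a$ therefore satisfies

$$p_a\le u_a^\top H_{R_{i-1}}^{-1}u_a+\frac{k}{|R_{i-1}|-d}\le\frac{1-8\eta}{(1-2\eta)gh_{i-1}}\le q_i:=1-\frac{h_i}{h_{i-1}}.$$

Independently mark each row of the pool with probability $(q_i-p_a)/(1-p_a)$. Let $D_i$ be the union of $V_i$ and the marked rows, and set $R_i=R_{i-1}\setminus D_i$. Every row leaves the pool with probability exactly $q_i$. Hence $M_{R_i}/h_i$ is a martingale, with differences

$$(q_iM_{R_{i-1}}-M_{D_i})/h_i.$$

Each row contributes at most $1/g$ to $M_{D_i}$ in norm, and $q_iM_{R_{i-1}}\preceq2I/g$. Thus $\|M_{D_i}\|_2\le CL/g$ with high conditional probability. Truncating at this level changes its conditional mean by at most $n^{-5}$, because $M_{D_i}\preceq I$. The martingale bound gives

$$\|M_{R_i}/h_i-I\|_2\le\frac{CL^{3/2}}{\eta\sqrt g}+\frac{g}{\eta n^5}\le\eta.$$

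So all pools are good, outside the failure events.

Put $G'_i=gH_{V_i}$. The volume sampling inverse bound (Dereziński and Warmuth, 2018), which also follows from the count in Appendix C.2, gives

$$\mathbb E[(G_i')^{-1}\mid\text{past}]\preceq\frac{|R_{i-1}|-d+1}{g(k+1)}H_{R_{i-1}}^{-1}\preceq tI,\qquad t:=\frac1{1-\epsilon-10\eta}\le\frac1{2\eta}.\tag{6}$$

### D.2 Repairing Small Eigenvalues

Let $\delta=c\eta/L$ with $c$ sufficiently small, and let $\tau=\eta\delta$. Let $\Pi_i$ project onto the eigenspaces of $G'_i$ with eigenvalues below $\tau$. Since $\Pi_i\preceq\tau(G'_i)^{-1}$, equation (6) gives $\mathbb E[\Pi_i\mid\text{past}]\preceq\delta I/2$.

Adding or removing one row changes the rank of $\Pi_i$ by at most one. The martingale and Lipschitz bounds therefore give

$$\frac1g\sum_i\Pi_i\preceq\delta I,\qquad\operatorname{rank}\Pi_i\le\frac{\delta d}2+C\sqrt{sL}\le\delta\epsilon s.\tag{7}$$

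The final pool satisfies $\eta I/2\preceq H_{R_g}\preceq2\eta I$ and $|R_g|\le2\eta n$. Independently for each $a\in R_g$, send row $a$ to machine $i$ with probability

$$p_{ai}=\frac1{2g}+\frac{\|\Pi_iu_a\|^2}{2\delta\epsilon}.$$

By (7), $\sum_ip_{ai}\le1$, and each machine receives at most $2\eta s$ rows in expectation. By Chernoff's bound, it receives at most $8\eta s$ with high probability. Its load is then at most $d+k+8\eta s\le s$. Distribute all unassigned rows so that every load equals $s$, and let $G_i$ be the resulting matrices.

Let $\Lambda_i=\sum_{a\to i}u_au_a^\top/p_{ai}$, where the sum is over the randomly sent rows. Then $\Lambda_i\preceq2G_i$ and $\mathbb E\Lambda_i=H_{R_g}$. The summands have norm at most $2$, and their compressions by $\Pi_i$ have norm at most $2\delta$. With high probability,

$$\|\Lambda_i\|_2\le CL,\qquad\Pi_i\Lambda_i\Pi_i\succeq\frac\eta4\Pi_i.$$

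Take a unit vector $x$, and a sufficiently small constant $c'$. If $\|(I-\Pi_i)x\|^2\le c'\eta/L$, the triangle inequality gives $\|\Lambda_i^{1/2}x\|\ge\sqrt\eta/4$. Otherwise, $x^\top G_i'x\ge c'\tau\eta/L$. In both cases $x^\top G_ix\ge\tau'$, where $\tau'=c''\eta^3/L^2$ for an absolute constant $c''>0$.

### D.3 Bounding the Distortion

Since $G_i\succeq G_i'$ and $G_i\succeq\tau'I$,

$$G_i^{-1}\preceq N_i:=\big((1-\eta)G'_i+\eta\tau'I\big)^{-1}.$$

The matrix $N_i$ is determined at step $i$ of the sampling stage. Its norm is at most $CL^2/\eta^4$, and by (6) its conditional mean is at most $tI/(1-\eta)$. The martingale bound and the assumption on $g$ give

$$\frac1g\sum_iG_i^{-1}\preceq\Big(\frac t{1-\eta}+\frac{CL^{5/2}}{\eta^4\sqrt g}\Big)I\preceq\frac{1+\eta}{1-\eta}\,tI\preceq\frac I{1-\epsilon-12\eta}.$$

Hence $\alpha(\pi)\le\epsilon+12\eta\le g\ell+13\eta$. ∎

## References

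N. Anari and S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143, 2014.

H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.

J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs I: Linear operators preserving stability. *Invent. Math.*, 2009.

M. Bownik. Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification. Preprint, 2024.

P. Brändén. Hyperbolic polynomials and the Marcus–Spielman–Srivastava theorem. arXiv:1412.0245, 2014.

M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.

E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Ann. Statist.*, 2021.

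J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards B*, 1965.

A. Jadbabaie, A. Saberi, and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

T. Kathuria. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture. arXiv:2609.18913, 2026.

R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. *FOCS*, 2018.

Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015. Numbering follows arXiv:1306.3969.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

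R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 2014.

M. Ravichandran. An analytical Lieb–Sokal lemma. arXiv:1704.06195, 2017.

J. D. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Inf. Inference*, 2016.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.*, 1988.

S. Wang, A. Gittens, and M. W. Mahoney. Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging. *JMLR*, 2018.

L. Yang, B. Garner, S. Shafaei, and C. Lan. Distributed sketching on data partitions for OLS regression. arXiv:2607.07888, 2026.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.
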